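\documentclass[11pt,reqno]{amsart}
\usepackage{a4wide}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\e}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\tail}{\overline{\nu}}

\allowdisplaybreaks

\begin{document}

\title[Impulse dividends, Parisian ruin and mergers]{The exact condition for $(a,b)$-strategies to stay optimal under mergers in a spectrally negative L\'evy model with Parisian ruin}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Consider dividends subject to a fixed cost in a spectrally negative L\'evy model with L\'evy tail $\tail$, discount rate $q>0$ and Parisian ruin at rate $p>0$, and let $\theta=\Phi(p+q)$. We prove that an $(a,b)$-strategy is optimal if $x\mapsto q+\theta\int_0^\infty \me^{-\theta r}\tail(x+r)\,\md r$ is log-convex. This is weaker than log-convexity of $\tail$ and allows atoms. Conversely, if this function is not log-convex, then adding a suitable independent Cram\'er--Lundberg process with exponential claims, with $p$ adjusted to keep $\theta$ fixed, makes every $(a,b)$-strategy suboptimal for all small costs. We also give counterexamples with positive mean for every prescribed cost and pair of rates.
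\end{abstract}

\maketitle

\section{Introduction}

When each dividend payment has a fixed cost, the simplest policy is an $(a,b)$-strategy: wait until the surplus exceeds $b$, then pay it down to $a$. For a spectrally negative L\'evy process (SNLP), the optimality of such one-band policies depends on the jumps, and several bands may be needed \cite{AM,APP}. With classical ruin and no costs, barrier strategies were shown to be optimal for a completely monotone L\'evy density \cite{L08}, then for a log-convex density \cite{KRS}, and then for a log-convex tail \cite{LR}. Fixed costs were treated by Loeffen \cite{L09}, for a log-convex density.

With exponential Parisian ruin, Renaud proved that a log-convex tail is sufficient, first without costs \cite{R19} and then with fixed costs \cite{R23}. The same hypothesis is used in \cite{MR} for level-dependent bankruptcy rates, a model whose impulse version is studied in \cite{Mata}. In the opposite direction, the closest result that we know of is due to Miao \cite{Miao}. It concerns renewal models with classical ruin and no costs: among claim laws with a continuous non-decreasing failure rate, only the exponential laws make a barrier optimal for all positive loadings and discount rates.

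This note determines how far the hypothesis of \cite{R23} can be relaxed. Log-convexity of the tail is preserved when independent portfolios are merged, and we look for the weakest condition with this stability. Let $\Phi$ be the right inverse of the Laplace exponent and $\tail$ the tail of the L\'evy measure $\nu$. For a discount rate $q>0$ and a Parisian rate $p>0$, the answer involves the smoothed tail
\begin{equation}\label{E:g}
g_\theta(x)=q+\theta\int_0^\infty \me^{-\theta r}\,\tail(x+r)\,\md r
=q+\int_{(x,\infty)}\bigl(1-\me^{-\theta(z-x)}\bigr)\nu(\md z),\quad x>0,
\end{equation}
at $\theta=\Phi(p+q)$. In the last integral, a jump below zero is weighted by the fraction of the value at zero that is lost before the surplus recovers.

We first prove that an $(a,b)$-strategy is optimal, at every cost, if $g_\theta$ is log-convex (Theorem~\ref{T:sufficient}). This covers all log-convex tails, and also some L\'evy measures with atoms and bounded support. Our main result, Theorem~\ref{T:main}, is the converse. For fixed $q$ and $\theta$, log-convexity of $g_\theta$ is necessary and sufficient for optimality to hold after every merger with a Cram\'er--Lundberg process having exponential claims. No regularity or moment assumption on $\nu$ is made. It follows that the class in \cite{R23} is the largest one which is closed under independent sums, contains these Cram\'er--Lundberg processes, and has an optimal $(a,b)$-strategy for all positive costs and rates.

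The converse is a statement about mergers: for a single process, the condition is not necessary (Remark~\ref{R:single}). Also, its counterexamples have a large Parisian rate, and we do not control the sign of their mean. The last section therefore fixes the cost and both rates in advance, and gives counterexamples with positive mean and no merger. They exist for gamma and Weibull claims of every shape larger than one, and for every non-zero L\'evy measure with bounded support, after rescaling.

\section{Problem formulation and preliminary lemmas}

Let $X$ be an SNLP whose paths are not monotone, with Laplace exponent
\[
\psi(s)=\gamma s+\frac{\sigma^2}{2}s^2+\int_0^\infty\bigl(\me^{-sz}-1+sz\ind_{(0,1]}(z)\bigr)\nu(\md z).
\]
Write $\tail(x)=\nu(x,\infty)$ and $\Phi(r)=\sup\{s\geq0\colon\psi(s)=r\}$. Throughout, $\beta,p,q>0$. As in \cite{R23}, no net profit condition is imposed.

A strategy $\pi$ is a non-decreasing, left-continuous, adapted, pure-jump process $L$ with $L_0=0$, such that $\Delta L_t:=L_{t+}-L_t\leq\max(U_t,0)$, where $U=X-L$. Parisian ruin at rate $p$ amounts to killing at rate $p$ while $U$ is negative \cite[Section~2]{R23}. The performance of $\pi$ with transaction cost $\beta$ is therefore
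\[
v_\pi(x)=\e_x\Bigl[\sum_{t\geq0}\me^{-qt-p\int_0^t\ind_{\{U_r<0\}}\md r}\bigl(\Delta L_t-\beta\ind_{\{\Delta L_t>0\}}\bigr)\Bigr].
\]
Set $v_\ast=\sup_\pi v_\pi$. A strategy is \emph{optimal} if $v_\pi(x)=v_\ast(x)$ for all $x\in\reals$.

The scale function $W=W^{(q)}$ vanishes on $(-\infty,0)$ and has Laplace transform $1/(\psi(s)-q)$ for $s>\Phi(q)$. We use the following facts, which also hold for $q=0$; see \cite{KKR}. The function $W$ is continuous and strictly increasing on $[0,\infty)$. If $X$ has bounded variation and drift $c$, then $W(0)=1/c$. Otherwise, $W(0)=0$ and $W\in C^1(0,\infty)$. By its excursion representation, $\me^{-\Phi(q)x}W(x)$ is non-decreasing and log-concave on $(0,\infty)$.

With $\theta=\Phi(p+q)$, the function $Z=Z_{p,q}$ of \cite{R23} is
\begin{equation}\label{E:Z}
Z(x)=p\int_0^\infty\me^{-\theta y}W(x+y)\,\md y=\me^{\theta x}\Bigl(1-p\int_0^x\me^{-\theta y}W(y)\,\md y\Bigr),\quad x\in\reals.
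\end{equation}
We denote its right derivative by $u$, so that
\begin{equation}\label{E:u}
u(x)=\theta Z(x)-pW(x)=p\,\me^{\theta x}\int_{(x,\infty)}\me^{-\theta y}\,W(\md y),\quad x\in\reals.
\end{equation}
Thus $u$ is continuous on $[0,\infty)$, it belongs to $C^1(0,\infty)$ if $X$ has unbounded variation, and $\me^{-\theta x}u(x)$ is non-increasing on $\reals$. Since $\me^{-\Phi(q)x}Z(x)$ is non-decreasing,
\begin{equation}\label{E:growth}
u(0)\leq\theta\qquad\text{and}\qquad u(x)\geq\Phi(q)\,\me^{\Phi(q)x},\quad x\geq0.
\end{equation}
By a \emph{minimizer} of $u$ we always mean a global minimizer on $[0,\infty)$.

The generator of $X$ is
\[
\Gamma f(x)=\gamma f'(x)+\frac{\sigma^2}{2}f''(x)+\int_0^\infty\bigl(f(x-z)-f(x)+f'(x)z\ind_{(0,1]}(z)\bigr)\nu(\md z).
\]
Here and below, terms with a factor $\sigma^2$ are omitted when $\sigma=0$.

\begin{lemma}\label{L:generator}
Let $f\geq0$ be non-decreasing and locally Lipschitz on $\reals$. Assume that $f$ is $C^1$ near $x$, and $C^2$ near $x$ if $X$ has unbounded variation. Then, for any $\theta>0$,
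\begin{equation}\label{E:generator}
\Gamma f(x)=\frac{\psi(\theta)}{\theta}f'(x)+\frac{\sigma^2}{2}\bigl(f''(x)-\theta f'(x)\bigr)+\int_0^\infty\bigl(\me^{-\theta r}f'(x)-f'(x-r)\bigr)\tail(r)\,\md r.
\end{equation}
Moreover, $\Gamma Z=qZ$ on $(0,\infty)$ and $\Gamma Z=(p+q)Z$ on $(-\infty,0)$.
\end{lemma}

\begin{proof}
In $\Gamma f(x)-f'(x)\psi(\theta)/\theta$, the function integrated against $\nu(\md z)$ is
\[
f(x-z)-f(x)+f'(x)\frac{1-\me^{-\theta z}}{\theta}=\int_0^z\bigl(\me^{-\theta r}f'(x)-f'(x-r)\bigr)\md r,
\]
so Fubini's theorem gives \eqref{E:generator}. The equations for $Z$ are the usual consequence of its martingale property \cite{R19,R23}. They hold at every $x\neq0$ because the smoothness noted after \eqref{E:u} makes $\Gamma Z$ continuous there.
\end{proof}

Next is the verification lemma of \cite{R23}, in a form suited to an arbitrary $\nu$.

\begin{lemma}\label{L:verification}
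Let $v\geq0$ be non-decreasing and Lipschitz on $\reals$. Assume that $v'$ is locally of bounded variation, and locally absolutely continuous if $\sigma>0$. If $\Gamma v\leq(q+p\ind_{(-\infty,0)})v$ almost everywhere, and $v(y)-v(x)\geq y-x-\beta$ for $y\geq x\geq0$, then $v\geq v_\ast$.
\end{lemma}

\begin{proof}
Let $\chi$ be a smooth probability density supported in $(0,1)$, and set $w(x)=\int v(x+\varepsilon r)\chi(r)\,\md r$. On compact sets, the $L^1$-norm of $v(\cdot-z)-v+zv'$ is $O(z^2)$, so $\Gamma$ commutes with this averaging. As we average to the right, $w$ satisfies both inequalities everywhere. By It\^o's formula, for any strategy, the sum of $\me^{-qt-p\int_0^t\ind_{\{U_r<0\}}\md r}w(U_t)$ and of the discounted net payments before $t$ is at most $w(x)$ plus a local martingale starting from zero. Localizing and using $w\geq0$, we get $w\geq v_\pi$. Now let $\varepsilon\downarrow0$.
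\end{proof}

An $(a,b)$-strategy with $b-a\leq\beta$ has non-positive performance at $0$, so it is not optimal. For $a\geq0$ and $b>a+\beta$, we have, by \cite[Lemma~3.1]{R23} and for any $\nu$,
\begin{equation}\label{E:performance}
v_{a,b}(x)=\frac{Z(x\wedge b)}{G(a,b)}+(x-b)^+,\qquad\text{where}\quad G(a,b)=\frac{Z(b)-Z(a)}{b-a-\beta}.
\end{equation}
By \eqref{E:growth}, $G(a,b)\to\infty$ uniformly as $b\to\infty$ or $b-a\downarrow\beta$. Hence $G$ attains its minimum. As in \cite{L09}, differentiating in $b$ shows that every minimizing pair $(a^\ast,b^\ast)$ satisfies
\begin{equation}\label{E:foc}
G(a^\ast,b^\ast)=u(b^\ast).
\end{equation}

\section{A weaker sufficient condition}

In \cite{R19}, the log-convexity of $u$ is deduced from that of $W'$. We cannot do this, since under our hypothesis $W'$ may be discontinuous. Instead, we read a tilted scale function as the potential measure of a subordinator, in the spirit of \cite{KRS}, and we apply the following theorem of Shanthikumar \cite{S}; see \cite{Yu} for a short proof.

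\smallskip
\emph{If i.i.d.\ positive random variables have a log-convex survival function, then so does the sum of an independent number of them which is geometrically distributed on $\{1,2,\dots\}$.}
\smallskip

Recall also that sums, mixtures and pointwise limits of log-convex functions are log-convex. The zero function counts as log-convex.

\begin{lemma}\label{L:logconvex}
Let $\theta=\Phi(p+q)$. If $g_\theta$ is log-convex, then $u$ is log-convex on $(0,\infty)$.
\end{lemma}

\begin{proof}
For $s\geq0$, set $\phi(s)=(\psi(s+\theta)-q)/(s+\theta)$. Applying \eqref{E:generator} to $f(x)=\me^{(s+\theta)x}$, we find
\[
\phi(s)=\frac p\theta+\frac{\sigma^2}{2}s+\int_0^\infty(1-\me^{-sr})\me^{-\theta r}\bigl(q+\tail(r)\bigr)\md r
=\frac p\theta+\frac{\sigma^2}{2}s+s\int_0^\infty\me^{-sx}T(x)\,\md x,
\]
where $T(x)=\me^{-\theta x}g_\theta(x)/\theta$. The measure $Q(\md y)=(p/\theta)\me^{-\theta y}W(\md y)$ on $[0,\infty)$ has Laplace transform $\phi(0)/\phi(s)$. It is thus a probability measure and, by \eqref{E:u}, $Q(x,\infty)=\me^{-\theta x}u(x)/\theta$.

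The function $T_n(x)=T(x+1/n)+\frac{\sigma^2}{2}n\me^{-nx}$ is bounded, continuous and log-convex on $[0,\infty)$, and it decreases to zero. Let $F_n$ be the law with survival function $T_n/T_n(0)$, and set
\[
\phi_n(s)=\frac p\theta+s\int_0^\infty\me^{-sx}T_n(x)\,\md x,\qquad\rho_n=\frac{T_n(0)}{p/\theta+T_n(0)}.
\]
Then $\phi(0)/\phi_n$ is the Laplace transform of $Q_n=\sum_{k\geq0}(1-\rho_n)\rho_n^kF_n^{\ast k}$. For $x>0$, $Q_n(x,\infty)$ is $\rho_n$ times the survival function of a geometric sum as in Shanthikumar's theorem, so it is log-convex. Since $\phi_n\to\phi$ and $Q$ has no atom in $(0,\infty)$, we have $Q_n(x,\infty)\to Q(x,\infty)$ for all $x>0$. The claim follows.
\end{proof}

\begin{theorem}\label{T:sufficient}
Let $\theta=\Phi(p+q)$. If $g_\theta$ is log-convex, then, for every $\beta>0$ and every pair $(a^\ast,b^\ast)$ minimizing $G$, the $(a^\ast,b^\ast)$-strategy is optimal.
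\end{theorem}

\begin{proof}
By \eqref{E:foc}, $\int_{a^\ast}^{b^\ast}(u(b^\ast)-u(x))\,\md x=\beta u(b^\ast)>0$. So $u$ is smaller than $u(b^\ast)$ somewhere in $(0,b^\ast)$. Being convex, $u$ is then non-decreasing on $[b^\ast,\infty)$. The rest of the proof uses only this monotonicity, and follows Loeffen's comparison argument \cite{L08,L09}.

Let $v=v_{a^\ast,b^\ast}$. We have $v'(x)=u(x\wedge b^\ast)/u(b^\ast)$, so by \eqref{E:u} the function $v$ has the regularity required in Lemma~\ref{L:verification}. For $0\leq x\leq y\leq b^\ast$, the inequality $v(y)-v(x)\geq y-x-\beta$ is trivial if $y-x\leq\beta$, and otherwise it says that $G(x,y)\geq G(a^\ast,b^\ast)$. It extends to all $y\geq x\geq0$ because $v'=1$ beyond $b^\ast$.

On $(-\infty,b^\ast)\setminus\{0\}$, the generator inequality is an equality by Lemma~\ref{L:generator}. Fix $x>b^\ast$ and set $f=Z/u(x)$. Then $f'\leq v'$ on $(-\infty,x]$, with equality at $x$, and $f''(x)\geq0=v''(x)$ if $\sigma>0$. Both functions vanish at $-\infty$, so $f(x)\leq v(x)$. By \eqref{E:generator},
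\[
\Gamma v(x)\leq\Gamma f(x)=qf(x)\leq qv(x).
\]
Lemma~\ref{L:verification} now gives $v=v_\ast$.
\end{proof}

The next lemma shows that Theorem~\ref{T:sufficient} contains the optimality theorem of \cite{R23} for $q>0$, and that its hypothesis weakens as $p$ decreases.

\begin{lemma}\label{L:nested}
If $\tail$ is log-convex, then so are $g_\theta-q$ and $g_\theta$, for all $\theta>0$. If $g_\theta$ is log-convex, then so is $g_\eta$ for $0<\eta<\theta$.
\end{lemma}

\begin{proof}
The function $g_\theta-q$ is a mixture of translates of $\tail$. Also, by Fubini's theorem,
\[
g_\eta(x)=\frac\eta\theta\,g_\theta(x)+\Bigl(1-\frac\eta\theta\Bigr)\int_0^\infty\eta\me^{-\eta r}g_\theta(x+r)\,\md r.\qedhere
\]
\end{proof}

\begin{remark}\label{R:capped}
The improvement is strict. Consider exponential claims capped at $M$, as under excess-of-loss reinsurance: $\tail(x)=\lambda\me^{-\alpha x}\ind_{\{x<M\}}$. This tail is not even continuous. Put $A=\lambda\me^{-\alpha M}$, $B=\theta A/(\alpha+\theta)$ and $w=(M-x)^+$. Then $g_\theta(x)=q+B(\me^{\alpha w}-\me^{-\theta w})$. The derivative of $g_\theta$ jumps upwards at $M$ and, for $x<M$,
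\[
g_\theta g_\theta''-(g_\theta')^2=B\me^{(\alpha-\theta)w}\Bigl[q\bigl(\alpha^2\me^{\theta w}-\theta^2\me^{-\alpha w}\bigr)-\theta A(\alpha+\theta)\Bigr].
\]
The bracket increases with $w$. Hence $g_\theta$ is log-convex if and only if $\theta\leq\alpha q/(q+\lambda\me^{-\alpha M})$.
\end{remark}

\begin{remark}\label{R:single}
For a single process, no condition on $\nu$ is necessary. Indeed, let $\sigma>0$. In the proof of Lemma~\ref{L:logconvex}, and for any $\nu$, the tail of $Q$ has Laplace transform $\bigl(\sigma^2/2+\int_0^\infty\me^{-sx}T(x)\,\md x\bigr)/\phi(s)$. Inverting it gives $u\geq\theta\sigma^2W'/2$. If $\sigma^2\theta^2\geq2p$, then $u'=\theta u-pW'\geq0$, and the proof of Theorem~\ref{T:sufficient} applies.
\end{remark}

\section{An obstruction to optimality}

An optimal $(a,b)$-strategy has to be the best one both for small and for large initial capital. To use this, set
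\[
N(b)=\frac{Z(b)}{u(b)}-b,\quad b\geq0,
\]
and call $b$ a \emph{balanced level} if it minimizes $u$ and maximizes $N$ on $[0,\infty)$.

\begin{lemma}\label{L:balanced}
If there is no balanced level, then, for all sufficiently small $\beta>0$, no $(a,b)$-strategy is optimal.
\end{lemma}

\begin{proof}
Suppose that $(a_n,b_n)$ is optimal for the cost $\beta_n$, where $\beta_n\downarrow0$, and let $G_n$ be the corresponding function $G$. Evaluating \eqref{E:performance} at $x=0$, we see that $(a_n,b_n)$ minimizes $G_n$, so $G_n(a_n,b_n)=u(b_n)$. Evaluating it at large $x$, we see that $(a_n,b_n)$ also maximizes $Z(b)/G_n(a,b)-b$. For any $y\geq0$, we have $G_n(y,y+\sqrt{\beta_n})\to u(y)$. Therefore
\[
\limsup_n u(b_n)\leq u(y)\qquad\text{and}\qquad\liminf_n N(b_n)\geq N(y).
\]
By \eqref{E:growth}, the sequence $(b_n)$ is bounded, and any of its limit points is balanced.
\end{proof}

\begin{remark}
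Without costs, the barrier strategy at $b$ has performance $Z(x\wedge b)/u(b)+(x-b)^+$; see \cite[Proposition~1]{R19}. An optimal barrier is thus a balanced level. So in all the counterexamples below, no barrier strategy is optimal for the problem without costs.
\end{remark}

The second lemma says that, when the model varies continuously, balanced levels cannot cross a point without that point becoming a minimizer.

\begin{lemma}\label{L:sweep}
For $\xi\in[\xi_0,\xi_1]$, consider the process $X_t+d(\xi)t$ with discount rate $q$ and Parisian rate $p(\xi)>0$. Assume that $d(\cdot)$ and $p(\cdot)$ are continuous, that none of these processes has monotone paths, and that each of these models has a balanced level. Let $y>0$. If all minimizers of $u_\xi$ are smaller than $y$ at one endpoint of $[\xi_0,\xi_1]$, and larger than $y$ at the other, then $y$ is a minimizer of $u_\xi$ for some $\xi\in[\xi_0,\xi_1]$.
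\end{lemma}

\begin{proof}
For $x>0$, $W_\xi(x)$ is continuous in $\xi$ by the continuity theorem for Laplace transforms \cite[Section~XIII.1]{Feller}. The same holds at $x=0$ by the formula for $W(0)$. Since each $W_\xi$ is monotone and continuous on $[0,\infty)$, the continuity is joint in $(\xi,x)$. By \eqref{E:Z} and \eqref{E:u}, $u_\xi(x)$ and $N_\xi(x)$ are jointly continuous too. By \eqref{E:growth}, the minimizers are bounded uniformly in $\xi$.

Consequently, the set of $\xi$ with a balanced level in $[0,y]$ is closed, and so is the set of $\xi$ with a balanced level in $[y,\infty)$. These sets are non-empty and cover $[\xi_0,\xi_1]$, so they have a common point $\xi$. Let $b\leq y\leq b'$ be balanced for this $\xi$. Then $u_\xi(b)=u_\xi(b')$ and
\[
0=N_\xi(b')-N_\xi(b)=\int_b^{b'}\Bigl(\frac{u_\xi(x)}{u_\xi(b)}-1\Bigr)\md x.
\]
The integrand is continuous and non-negative, so $u_\xi(y)=u_\xi(b)$.
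\end{proof}

\section{The exact condition under mergers}

Call \emph{exponential portfolio} a Cram\'er--Lundberg process with a positive premium rate and exponentially distributed claims. In this section, $Y$ is independent of $X$ and has Laplace exponent $\psi_Y$, while $\psi$, $\Gamma$ and $g_\theta$ always refer to $X$. We can now state the main result.

\begin{theorem}\label{T:main}
Let $X$ be any SNLP with non-monotone paths, and fix $q>0$ and $\theta>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] The function $g_\theta$ in \eqref{E:g} is log-convex.
\item[(ii)] For every SNLP $Y$ with a log-convex L\'evy tail, every $p$ with $0<p\leq\psi(\theta)+\psi_Y(\theta)-q$ and every $\beta>0$, an $(a,b)$-strategy is optimal for $X+Y$.
\item[(iii)] For every exponential portfolio $Y$ such that $p:=\psi(\theta)+\psi_Y(\theta)-q$ is positive, there are arbitrarily small $\beta>0$ for which an $(a,b)$-strategy is optimal for $X+Y$ with Parisian rate $p$.
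\end{enumerate}
\end{theorem}

\begin{proof}
In (ii), the condition on $p$ means that the value $\eta$ of $\Phi(p+q)$ for $X+Y$ is at most $\theta$. The smoothed tail of $X+Y$ is the sum of $g_\eta$ and of a mixture of translates of the tail of $Y$. So (i) implies (ii), by Lemma~\ref{L:nested} and Theorem~\ref{T:sufficient}. Clearly, (ii) implies (iii).

Assume now that $g=g_\theta$ is not log-convex. We will add a large exponential portfolio with an almost fair premium. This makes $u$ almost constant, and the first correction term will reveal the defect of $g$.

\smallskip
\emph{Step 1: choice of the portfolio.}
The function $g$ is positive, non-increasing and locally absolutely continuous. There are $0<x_1<x_2<x_3$ such that $\log g(x_2)$ lies strictly above the chord of $\log g$ over $[x_1,x_3]$. By monotonicity, this chord has a negative slope $-\alpha$. Then $\me^{\alpha x}g(x)$ is equal at $x_1$ and $x_3$ and larger at $x_2$, so it is not convex. Define
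\[
Jf(x)=f(x)+\alpha\int_1^xf(r)\,\md r,\qquad H=J(Jg).
\]
In the sense of distributions on $(0,\infty)$,
\[
H''=g''+2\alpha g'+\alpha^2g=\me^{-\alpha x}\bigl(\me^{\alpha x}g\bigr)''.
\]
So $H$ is not convex, and we can fix $y>0$ such that
\begin{equation}\label{E:nosupport}
\text{no affine minorant of $H$ on $(0,\infty)$ equals $H$ at $y$.}
\end{equation}

Let $Y$ have premium rate $K+\xi$, claim rate $K\alpha$ and exponential claims of mean $1/\alpha$. The Laplace exponent of $X+Y$ is
\[
\Psi(s)=\psi(s)+\xi s+K\frac{s^2}{s+\alpha}.
\]
Take $p=\Psi(\theta)-q$. For $\xi$ in a bounded set and $K$ large, $K+\xi$ and $p$ are positive. From now on, $W$, $Z$ and $u$ belong to $X+Y$ with this rate $p$. In particular, $Z(x)=\me^{\theta x}$ for $x\leq0$. Set
\[
\kappa=\frac{\alpha\theta}{\alpha+\theta},\qquad m(x)=\int_0^\infty\alpha\me^{-\alpha r}u(x-r)\,\md r.
\]
Then $m(0)=\kappa$ and $m'=\alpha(u-m)$. The generator of $Y$ maps $Z$ to $(K+\xi)u-Km$. Hence Lemma~\ref{L:generator}, applied to $X+Y$, gives
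\begin{equation}\label{E:h}
K(u-m)=h\quad\text{on $(0,\infty)$},\qquad\text{where}\quad h:=qZ-\Gamma Z-\xi u.
\end{equation}
As $Km'=\alpha h$, it follows that
\begin{equation}\label{E:Jh}
K\bigl(u(x)-u(y)\bigr)=Jh(x)-Jh(y),\quad x>0.
\end{equation}

\smallskip
\emph{Step 2: location of the minimizers.}
We claim that there are $\xi_0<\xi_1$ such that, for all large $K$, all minimizers of $u$ are smaller than $y$ when $\xi=\xi_0$, and larger than $y$ when $\xi=\xi_1$.

Let $\ell=\psi(\theta)/\theta$. Since $\me^{-\theta x}u(x)$ is non-increasing, \eqref{E:generator} gives $\Gamma Z\leq\ell u$. By \eqref{E:h}, $K(u-m)\geq-(\ell+\xi)u$ on $(0,\infty)$, and by continuity also at $0$. If $b$ is a minimizer, then $m(b)\geq\me^{-\alpha b}\kappa+(1-\me^{-\alpha b})u(b)$. Together, these inequalities yield
\begin{equation}\label{E:lower}
K\bigl(u(b)-\kappa\bigr)\geq-(\ell+\xi)\,\me^{\alpha b}u(b).
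\end{equation}
For an upper bound, fix $s>0$ with $s\neq\theta$. For large $K$ we have $\Psi(s)>q$, and taking Laplace transforms in \eqref{E:u} gives
\[
u(b)\leq s\int_0^\infty\me^{-sx}u(x)\,\md x=\frac{s}{s-\theta}\Bigl(\theta-s\,\frac{\Psi(\theta)-q}{\Psi(s)-q}\Bigr).
\]
Expanding the right-hand side in powers of $1/K$, with $s$ and $\xi$ fixed, we obtain
\begin{equation}\label{E:upper}
K\bigl(u(b)-\kappa\bigr)\leq C_s-\xi\kappa\Bigl(1+\frac\alpha s\Bigr)+O(1/K),
\end{equation}
where $C_s$ depends on neither $\xi$ nor $K$. Now consider the inequality
\begin{equation}\label{E:choice}
-(\ell+\xi)\,\me^{\alpha y}\kappa>C_s-\xi\kappa\Bigl(1+\frac\alpha s\Bigr).
\end{equation}

First choose $s$ with $1+\alpha/s<\me^{\alpha y}$. Then \eqref{E:choice} holds for some $\xi=\xi_0<-\ell$. For this $\xi$, \eqref{E:lower} shows that $u(b)>\kappa$. If $b\geq y$, the right-hand side of \eqref{E:lower} is therefore at least the left-hand side of \eqref{E:choice}. This contradicts \eqref{E:upper} for large $K$.

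Next choose $s$ with $1+\alpha/s>\me^{\alpha y}$. Then \eqref{E:choice} holds for some $\xi=\xi_1>-\ell$. By \eqref{E:upper}, $u(b)\leq\kappa+O(1/K)$. If $b\leq y$, the right-hand side of \eqref{E:lower} is therefore at least the left-hand side of \eqref{E:choice} minus $O(1/K)$. This again contradicts \eqref{E:upper} for large $K$, and the claim is proved.

\smallskip
\emph{Step 3: the correction term.}
Let $K\to\infty$ along a sequence on which $\xi$ converges to a finite limit. We claim that, for some constant $C$,
\begin{equation}\label{E:limit}
h\longrightarrow\frac\kappa\alpha\,Jg+C\quad\text{locally uniformly on $(0,\infty)$.}
\end{equation}
We have $K/(\Psi(s)-q)\to(s+\alpha)/s^2$. By the continuity theorem and monotonicity, $KW(x)\to1+\alpha x$ locally uniformly on $(0,\infty)$, and $KW$ stays bounded near $0$. Also, $p/K\to\theta^2/(\alpha+\theta)$. By \eqref{E:Z}, $Z$ converges, uniformly on each half-line $(-\infty,R]$, to
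\[
Z_\infty(x)=\me^{\theta x}\ind_{\{x<0\}}+(1+\kappa x)\ind_{\{x\geq0\}}.
\]
By \eqref{E:u}, $u\to\kappa$ locally uniformly on $(0,\infty)$. If $X$ has unbounded variation, the functions $\log(KW)$ are concave and differentiable, so their derivatives converge locally uniformly as well. In that case $KW'\to\alpha$, and $u'=\theta u-pW'\to0$ locally uniformly on $(0,\infty)$.

It follows that $\Gamma Z\to\Gamma Z_\infty$ uniformly on each interval $[2\delta,R]$ with $0<\delta<1$. Indeed, $\nu(\delta,\infty)$ is finite, which takes care of the jumps larger than $\delta$. For $z\leq\delta$, the integrand in $\Gamma(Z-Z_\infty)$ is bounded by $2z\sup_{[\delta,R]}|u-\kappa|$ in the bounded variation case, and by $z^2\sup_{[\delta,R]}|u'|$ otherwise.

It remains to compute the limit. By \eqref{E:generator}, for $x>0$,
\begin{align*}
\Gamma Z_\infty(x)&=\kappa\Bigl(\ell-\frac{\sigma^2\theta}{2}\Bigr)+\kappa\Bigl[\int_0^x(\me^{-\theta r}-1)\tail(r)\,\md r+\int_x^\infty\me^{-\theta r}\tail(r)\,\md r\Bigr]-\bigl(g(x)-q\bigr)\\
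&=\text{constant}-\kappa\int_1^x\tail(r)\,\md r-g(x).
\end{align*}
From \eqref{E:g}, $q+\tail=g-g'/\theta$ almost everywhere. Hence, up to additive constants,
\[
qZ_\infty(x)-\Gamma Z_\infty(x)=g(x)+\kappa\int_1^x\bigl(q+\tail(r)\bigr)\md r=\Bigl(1-\frac\kappa\theta\Bigr)g(x)+\kappa\int_1^xg(r)\,\md r.
\]
Since $1-\kappa/\theta=\kappa/\alpha$ and $\xi u$ tends to a constant, \eqref{E:limit} follows.

\smallskip
\emph{Step 4: conclusion.}
Suppose that (iii) holds. By Lemma~\ref{L:balanced}, for large $K$ and all $\xi\in[\xi_0,\xi_1]$, there is a balanced level. By Step~2 and Lemma~\ref{L:sweep}, $y$ is then a minimizer of $u$ for some $\xi=\xi(K)\in[\xi_0,\xi_1]$. By \eqref{E:Jh}, $Jh(x)\geq Jh(y)$ for all $x>0$. Let $K\to\infty$ along a sequence on which $\xi(K)$ converges. From \eqref{E:limit}, we get
\[
\frac\kappa\alpha\bigl(H(x)-H(y)\bigr)+C\alpha(x-y)\geq0,\quad x>0.
\]
This contradicts \eqref{E:nosupport}. So (iii) implies (i).
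\end{proof}

\begin{corollary}\label{C:maximal}
The L\'evy tail of $X$ is log-convex if and only if, for every exponential portfolio $Y$ and all $\beta,p,q>0$, an $(a,b)$-strategy is optimal for $X+Y$.

Consequently, the SNLPs with a log-convex tail form the largest class of SNLPs which contains the exponential portfolios, is closed under independent sums, and has an optimal $(a,b)$-strategy for all $\beta,p,q>0$.
\end{corollary}

\begin{proof}
Sufficiency follows from Lemma~\ref{L:nested} and Theorem~\ref{T:sufficient}, or from \cite{R23}. Conversely, by Theorem~\ref{T:main}, $g_\theta$ is log-convex for all $\theta,q>0$. As $\tail$ is right-continuous, $g_\theta\to\tail$ pointwise when $\theta\to\infty$ and $q\downarrow0$. The second statement follows from the first.
\end{proof}

\section{Counterexamples with prescribed parameters}

One might hope that the hypothesis on $\nu$ could be dropped for suitable $(\beta,p,q)$, for example when $p$ is small. The lemmas of Section~4 show that it cannot. Assume that $\e[X_1]=0$ when $X_0=0$, and write $W_0=W^{(0)}$. Let $\mathcal E$ be the set of $y>0$ such that no affine majorant of $W_0$ on $(0,\infty)$ equals $W_0$ at $y$. This set is empty if and only if $W_0$ is concave on $(0,\infty)$.

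\begin{theorem}\label{T:fixed}
Let $X$ have mean zero and suppose that $W_0$ is not concave on $(0,\infty)$. For all $\beta,p,q>0$, there are $\rho,\lambda>0$ and $\mu\in\reals$ such that no $(a,b)$-strategy is optimal for the process $\rho X_{\lambda t}+\mu t$. If, in addition, $X$ has finite variance and $\mathcal E$ is unbounded, then one can take $\mu>0$.
\end{theorem}

\begin{proof}
Note that $\nu\neq0$, since $W_0$ is linear for a Brownian motion. Fix $y\in\mathcal E$. For $\varepsilon,\xi>0$, set
\[
\theta=\sqrt{\xi\varepsilon p},\qquad d=\frac{\varepsilon(p+q)-\psi(\theta)}{\theta}.
\]
Let $W$, $Z$ and $u$ belong to the process $X_t+dt$ with Parisian rate $\varepsilon p$ and discount rate $\varepsilon q$. Its Laplace exponent equals $\varepsilon(p+q)$ at $\theta$, so the notation $\theta$ is consistent with \eqref{E:Z}.

Let $\varepsilon\downarrow0$ and $\xi\to\bar\xi\in(0,\infty)$. Since $\psi'(0+)=0$, we have $d\to0$. Hence $W\to W_0$ on $(0,\infty)$, and \eqref{E:Z} gives $Z(x)=1+\theta x+O(\varepsilon)$. By \eqref{E:u},
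\begin{equation}\label{E:small}
\frac{u(x)-\theta}{\varepsilon p}\longrightarrow\bar\xi x-W_0(x),\quad x>0.
\end{equation}

We now locate the minimizers. Let $b>0$ be one of them, and apply Lemma~\ref{L:generator} to $X_t+dt$ and $Z$ at the point $b$. We have $Z(b)\geq u(b)/\theta$, and $u'(b)=0$ if $\sigma>0$. The difference $\me^{-\theta r}u(b)-u(b-r)$ is non-positive for all $r>0$, and it is at most $-(1-\me^{-\theta r})u(b)$ for $r\leq b$. After division by $\theta u(b)$, we obtain
\[
\frac{\sigma^2}{2}+\int_0^b\frac{1-\me^{-\theta r}}{\theta}\,\tail(r)\,\md r\leq\frac{\varepsilon p}{\theta^2}=\frac1\xi.
\]
Set $V(y)=\sigma^2/2+\int_0^yr\tail(r)\,\md r$, which is positive, and fix $\xi_1>1/V(y)$. For $\xi=\xi_1$ and small $\varepsilon$, all minimizers are then smaller than $y$.

Next, fix $\xi_0\in(0,\xi_1)$ with $\xi_0(y+1)<W_0(y+1)-W_0(y)$. On $[0,y]$ we have $u\geq\theta-\varepsilon pW(y)$. For $\xi=\xi_0$ and small $\varepsilon$, this lower bound exceeds $u(y+1)$, by \eqref{E:small}. So all minimizers are larger than $y$.

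Suppose that, along a sequence $\varepsilon\downarrow0$, there is a balanced level for every $\xi\in[\xi_0,\xi_1]$. By Lemma~\ref{L:sweep} and \eqref{E:small}, $y$ minimizes $\bar\xi x-W_0(x)$ on $(0,\infty)$ for some $\bar\xi\in[\xi_0,\xi_1]$. This contradicts $y\in\mathcal E$. By Lemma~\ref{L:balanced}, there are thus $\varepsilon>0$, $\xi\in[\xi_0,\xi_1]$ and a cost $\beta'>0$ for which no $(a,b)$-strategy is optimal. Speeding up time by $\lambda=1/\varepsilon$ and multiplying space by $\rho=\beta/\beta'$ turns this model into one with parameters $(\beta,p,q)$, and with $\mu=\rho\lambda d$.

Under the additional assumptions, $V(\infty)$ is finite and we can choose $y\in\mathcal E$ and $\xi_1$ such that $1/V(y)<\xi_1<(1+q/p)/V(\infty)$. As $\psi(\theta)\leq V(\infty)\theta^2$, we then have
\[
\frac d\theta=\frac{1+q/p}{\xi}-\frac{\psi(\theta)}{\theta^2}\geq\frac{1+q/p}{\xi_1}-V(\infty)>0.\qedhere
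\]
\end{proof}

\begin{corollary}
Let $X$ have mean zero. The conclusion of Theorem~\ref{T:fixed} holds with $\mu>0$ in each of the following cases:
\begin{enumerate}
\item[(a)] $\nu$ is non-zero and has bounded support;
\item[(b)] $X$ is a Cram\'er--Lundberg process whose claims have a positive, strictly log-concave survival function on $(0,\infty)$.
\end{enumerate}
In particular, fix $\beta,p,q>0$ and a shape parameter $k>0$. An $(a,b)$-strategy is optimal in every Cram\'er--Lundberg model with positive loading and gamma claims of shape $k$ if and only if $k\leq1$. The same holds for Weibull claims.
\end{corollary}

\begin{proof}
In both cases the variance is finite, so it suffices to show that $\mathcal E$ is unbounded.

(a) Here $\psi$ is an entire function of exponential type. It is strictly convex on $\reals$, and its only real zero is a double zero at $0$. If $\mathcal E$ were bounded, $W_0$ would be concave on a half-line. There, $W_0'$ would decrease to $w=\lim_{s\downarrow0}s^2/\psi(s)$. So $W_0'-w$ would be eventually non-negative, with Laplace transform
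\[
\frac{s}{\psi(s)}-W_0(0)-\frac ws.
\]
This function has no real singularity. By Landau's theorem \cite[Chapter~II, Theorem~5b]{Widder}, a finite abscissa of convergence of the Laplace transform of an eventually non-negative function is a singularity. The transform is therefore entire, and $\psi(s)/s^2$ has no complex zeros. By Hadamard's factorization theorem, $\psi(s)=As^2\me^{Bs}$ with $A>0$ and $B\in\reals$. As $s\to+\infty$, $\psi$ grows at least linearly and at most quadratically, so $B=0$. This contradicts $\nu\neq0$.

(b) Let $c$ be the premium rate. By Laplace transforms, $cW_0$ is the renewal function, counting the renewal at $0$, of the law with density $\tail/c$. This density is strictly log-concave. Hence the mean residual life of this law, at every positive age, is strictly smaller than its mean $\bar m$. By Wald's identity, $\bar mcW_0(y)-y$ is the expected overshoot over $y$, so
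\[
y\leq\bar mcW_0(y)<y+\bar m\quad\text{for $y>0$},\qquad\text{while}\quad\bar mcW_0(0)=\bar m.
\]
An affine majorant of $\bar mcW_0$ has slope at least $1$ and intercept at least $\bar m$, so it cannot touch at any $y>0$. Thus $\mathcal E=(0,\infty)$.

Finally, gamma and Weibull survival functions are strictly log-concave for $k>1$, where (b) applies. They are log-convex for $k\leq1$, where the theorem of \cite{R23} applies.
\end{proof}

\end{document}
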